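# Finite-resolution $p$-leaders of arbitrary signals: Legendre duality and critical sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-leaders of a signal involve infinitely many scales, whereas estimates are computed from finitely many samples. We determine what these estimates measure, at the level of scaling exponents and without a model for the signal. The setting is a one-dimensional signal, sampled pointwise and without noise on almost any regular grid, and analyzed with the usual pyramid algorithm. A wavelet leader computed from $K$ samples is shown to behave like the oscillation that remains once a fraction $1/K$ of the window has been discarded. For $p$ below the critical Lebesgue index and orders $0<q\le p$, it follows that resolution and $1/p$ are Legendre conjugate. For $0<q<p$, it also follows that there is a sharp critical sampling rate, given by the derivative of the scaling function with respect to $1/p$. Estimated exponents are exact above this rate and wrong below it. For pointwise exponents smaller than the number of vanishing moments, no algorithm can do with a lower rate. Under differentiability assumptions, and with a floor on the leaders, one rate suffices for all log-cumulants. The results extend to $p<1$ with modified leaders.

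## I. Introduction

*Multifractal analysis.* The local regularity of a signal $X$ is measured by its Hölder exponent, or more generally by the $p$-exponents of Calderón and Zygmund [2]–[4]. The fluctuations of these exponents are summarized by a scaling function $\zeta_p(q)$, whose Legendre transform bounds the multifractal spectrum. This function is obtained from the moments of the $p$-leaders, which are local $\ell^p$ norms of wavelet coefficients over all finer scales [5].

*Finite-resolution effects.* Sampling alters $p$-leaders in two ways. Samples replace inner products at the start of the wavelet transform [6], and the sum over scales stops at the sampling step. Leonarduzzi, Wendt, Abry, Jaffard and Melot [1] studied the second effect. They conjectured that it is universally removed by multiplying structure functions by $\gamma^{-q/p}$, where
$$
\gamma=\sum_{0\le l<m}2^{-l\eta(p)}. \tag{1}
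$$
Here $m$ is the number of scales in the sum and $\eta(p)>0$ is the wavelet scaling function. They supported the conjecture by calculations on cascades and by simulations, and left the case of general signals open.

*Related work.* Convergence theorems for scaling estimates are available for specific models, such as cascades and multifractal random walks [7], [8]. At infinite resolution, the way exponents depend on $p$ defines the lacunarity exponent [9], [10]. This dependence has been computed for lacunary and random wavelet series [9], [11]. Data too irregular for $p$-leaders have been treated by changing the exponent [12]. To our knowledge, no earlier result identifies what sampled leaders measure for a general signal, or how much resolution a given signal requires.

*Goals, contributions and outline.* We answer both questions in dimension one, treating the two effects together. Let $\breve\zeta_r(q,\theta)$ be the scaling function of $r$-leaders computed from about $2^{\theta j}$ samples per window of size $2^{-j}$. Let $p_0$ be the critical Lebesgue index and assume $\zeta_p(q)$ is finite. We prove that, for almost every sampling frequency and offset,
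$$
\zeta_p(q)=\inf_{\theta>0}\Big\{\breve\zeta_\infty(q,\theta)+\frac{q\theta}{p}\Big\},\qquad 0<q\le p<p_0 .
$$
Thus the finite-resolution effect on ordinary wavelet leaders encodes the $p$-leader scaling functions. For $0<q<p<p_0$, we also prove that $\breve\zeta_p(q,\theta)$ is exact above, and too large below, the threshold
$$
\theta^*=\frac1q\,\frac{\partial^+\zeta_p(q)}{\partial(1/p)} .
$$

Section II gives the definitions, including the leaders used for $p<1$. Section III states the results, and Section IV works out an example. Proofs are in the Appendix.

Two tools are borrowed: a variance bound for randomly shifted and dilated lattices [13], [14], and local oscillations of John–Strömberg type [15]. The idea that $K$ samples only explore quantiles down to $1/K$ is familiar from the linearization effect [16]. The passage to actual wavelet leaders rests on a porosity argument (Lemma 3), which needs no smoothness of the wavelet.

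## II. Multifractal analysis of sampled signals

### A. Oscillations and $p$-exponents

Let $X:\mathbb R\to\mathbb R$ be a Borel function and let $p_0=\sup\{p>0:X\in L^p_{\rm loc}\}$. Let $\mathcal P$ be the space of polynomials of degree less than a fixed integer $N\ge1$. Put $I_j(x)=[x-2^{-j},x+2^{-j}]$. The *$p$-oscillation* is
$$
\omega^{(p)}_j(x)=\inf_{P\in\mathcal P}\Big(\frac1{|I_j(x)|}\int_{I_j(x)}|X-P|^p\Big)^{1/p}, \tag{2}
$$
with an essential supremum when $p=\infty$.

The *$p$-exponent* $h_p(x)$ is the supremum of the $\alpha$ for which one polynomial $P$, of any degree, makes the $L^p$ mean in (2) $O(2^{-\alpha j})$. We use this definition for all $p>0$.

For $0<u\le1/2$, the *trimmed oscillation* is
$$
\Omega_j(x,u)=\inf\Big\{t>0:\ \exists P\in\mathcal P,\ \big|I_j(x)\cap\{|X-P|>t\}\big|\le u\,|I_j(x)|\Big\}.
$$
It is the oscillation left after a fraction $u$ of the window is discarded, and it is always finite.

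### B. Grids and wavelet $p$-leaders

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. Both are real, bounded and supported in $[-L,L]$, with $L\ge1$, and $\psi$ has exactly $N$ vanishing moments. All Daubechies wavelets qualify. Recall that $\sum_kP(k)\phi(\cdot-k)\in\mathcal P$ whenever $P\in\mathcal P$ [17].

A *grid* is a pair $(\nu,b)\in[1,2]\times[0,1)$. Its sampling points at resolution $J$ are
$$
y_{J,k}=(2^{-J}k+b)/\nu,\qquad k\in\mathbb Z .
$$
The symbols $\mathbb P$ and $\mathbb E$ refer to Lebesgue measure on grids. The signal is fixed, and a random process is treated path by path.

For locally integrable $X$, let $e_{j,k}=2^j\int X((t+b)/\nu)\,\psi(2^jt-k)\,dt$. Write $\lambda_{j,k}=2^{-j}[k,k+1)$. Let $\lambda$ be the interval of generation $j$ that contains $\nu x-b$, and let $3\lambda$ be its union with its two neighbours. For $1\le p\le\infty$, the *$p$-leader* is
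$$
\ell^{(p)}_j(x)=\Big(\sum_{l\ge0}\sigma_l^p\Big)^{1/p},\qquad
\sigma_l=\Big(2^{-l}\sum_{\lambda_{j+l,k}\subset3\lambda}|e_{j+l,k}|^p\Big)^{1/p}, \tag{3}
$$
with suprema when $p=\infty$.

### C. Finite-resolution leaders

Let $m\ge1$ and $J=j+m$. Given the samples at resolution $J$, the pyramid algorithm returns the wavelet coefficients of
$$
t\mapsto\sum_kX(y_{J,k})\,\phi(2^Jt-k).
$$
These vanish from generation $J$ on. For $1\le r\le\infty$, inserting them in (3) with index $r$ gives the *finite-resolution leader* $\breve\ell^{(r)}_{j,m}(x)$. This is the quantity computed in practice, and it exists for every $X$.

For $0<r<1$ we do not use $\ell^r$ sums. We set instead
$$
\breve\ell^{(r)}_{j,m}(x)=\max_{1\le m'\le m}2^{-m'/r}\,\breve\ell^{(\infty)}_{j,m'}(x), \tag{4}
$$
which is obtained from the same data by subsampling.

### D. Scaling functions and log-cumulants

Fix a compactly supported probability measure $\mu$. The scaling function of a family $U_j(x)\ge0$ is
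$$
\zeta[U](q)=\liminf_{j\to\infty}\ -\frac1j\log_2\int U_j^q\,d\mu .
$$
For $\theta>0$, we write
$$
\zeta_p(q)=\zeta\big[\omega^{(p)}_j\big](q),\qquad
\breve\zeta_r(q,\theta)=\zeta\big[\breve\ell^{(r)}_{j,\lceil\theta j\rceil}\big](q).
$$
The second quantity describes the logscale diagram at the scale $j\approx J/(1+\theta)$. The *log-cumulants* are the derivatives of $\zeta_p$ at $q=0$, when they exist. The first is denoted $c_1(p)$.

When $\mu$ is Lebesgue measure on $[0,1]$, the integrals are the usual structure functions. When $\mu$ is the Dirac mass at $x$, $q>0$, $p<p_0$ and $h_p(x)<N$, one has $\zeta_p(q)=q\,h_p(x)$ (Appendix F). Global and pointwise results can therefore be proved together.

### E. Minimum regularity and the infinite-resolution limit

For $1\le p<\infty$, the usual hypothesis $\eta(p)>0$ amounts to the following, which we also allow for $p=\infty$:
$$
X\in L^p_{\rm loc}\quad\text{and}\quad\|X(\cdot+h)-X\|_{L^p(K)}=O(|h|^{s_0})\ \text{ on compact sets }K,\ \text{ for some }s_0>0. \tag{5}
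$$
The next statement identifies $\zeta_p$ with the $p$-leader scaling function.

**Proposition 1.** *There is $\beta>0$, depending only on the wavelet, with the following property. Let $1\le p\le\infty$ and assume (5). If $q>-\beta$ and $\zeta_p$ is finite near $q$, then $\zeta[\ell^{(p)}](q)=\zeta_p(q)$ for almost every grid.*

The proof is in Appendix C. Related invariance results for a fixed grid assume smooth wavelets, and Schwartz-class wavelets when $q<0$ [2].

## III. Finite-resolution effects

### A. Behavior of a single leader

**Theorem 1.** *Let $0<r\le\infty$. There are $C,\beta>0$ and an integer $j_0$, depending only on the wavelet and $r$, such that the following hold for every Borel function $X$ and all $x\in\mathbb R$, $j\ge0$, $m\ge1$, $0<u\le1/2$ and $T\ge1$:*
$$
\mathbb P\Big(\breve\ell^{(r)}_{j,m}(x)<\frac{u^{1/r}}{mT}\,\Omega_{j+4}(x,u)\Big)\le C\,T^{-\beta}+C\,(u2^m)^{-\beta}, \tag{6}
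$$
$$
\mathbb P\Big(\breve\ell^{(\infty)}_{j,m}(x)>C\,\Omega_{j-j_0}(x,u)\Big)\le C\,u2^m. \tag{7}
$$
*Moreover, for finite $p$ with $0<p\le r$, and with a constant that also depends on $p$,*
$$
\mathbb E\big[\breve\ell^{(r)}_{j,m}(x)^p\big]\le C\,m^{p+1}\,2^{m(1-p/r)}\,\omega^{(p)}_{j-j_0}(x)^p. \tag{8}
$$

The proof is in Appendices A and B. Take $r=\infty$, with $u$ somewhat above $2^{-m}$ in (6) and somewhat below $2^{-m}$ in (7). The computed leader then lies between two trimmed oscillations, up to the factors shown. Sampling acts as the removal of a set about as large as one sampling cell.

*Remark 1.* Some averaging over grids is necessary in (6), because a signal whose period equals the sampling step has constant samples.

### B. Duality between resolution and $1/p$

For a fixed $q>0$, put
$$
H(p)=\zeta_p(q)/q,\qquad \breve H(r,\theta)=\breve\zeta_r(q,\theta)/q .
$$

**Theorem 2.** *Assume that $H$ is finite at one index below $p_0$. Then $H$ is a finite, nondecreasing and concave function of $1/p$ on $0<p<p_0$. Let $\theta^*(p)$ be its right derivative with respect to $1/p$.*

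*Fix $r\in[q,\infty]$. For almost every grid, and all $p\in[q,r]$ with $p<p_0$,*
$$
H(p)=\inf_{\theta>0}\Big\{\breve H(r,\theta)+\theta\Big(\frac1p-\frac1r\Big)\Big\}. \tag{9}
$$
*If in addition $H$ is differentiable at $p$, then*
$$
\lim_{\theta\downarrow\theta^*(p)}\breve H(r,\theta)=H(p)-\theta^*(p)\Big(\frac1p-\frac1r\Big). \tag{10}
$$

The proof is in Appendix D. Formula (10) gives the finite-resolution effect in closed form. At depth $\theta^*(p)$, the $r$-leaders measure the exponent of the smaller index $p$, up to an explicit shift.

*Remark 2.* The index $r$ may exceed $p_0$. Leaders that are undefined at infinite resolution therefore have an exact meaning at finite resolution. In particular, if $p<p_0$ and $h_p(x)<N$, then for almost every grid
$$
h_p(x)=\inf_{\theta>0}\Big\{\liminf_{j\to\infty}-\frac1j\log_2\breve\ell^{(\infty)}_{j,\lceil\theta j\rceil}(x)+\frac\theta p\Big\}.
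$$
For $p<1$, exponents have previously been *defined* through wavelet coefficients [9], [11]. The formula above recovers the $L^p$ exponent itself, even when $X$ is not locally integrable.

### C. Critical resolution

**Theorem 3.** *Assume that $H$ is finite at one index below $p_0$, and let $0<q<p<p_0$. For almost every grid,*
$$
\breve\zeta_p(q,\theta)=\zeta_p(q)\ \text{ if }\theta>\theta^*(p),\qquad
\breve\zeta_p(q,\theta)>\zeta_p(q)\ \text{ if }0<\theta<\theta^*(p).
$$
*The same holds for $p=\infty$ if $X$ is uniformly Hölder on compact sets, with $\theta^*(\infty)$ the right derivative at $1/p=0$.*

The proof is in Appendix D. With $2^J$ samples per unit length, the logscale diagram has the correct exponent at scales $j\sim cJ$ when $0<c<1/(1+\theta^*)$. It has a wrong exponent when $1/(1+\theta^*)<c<1$.

*Remark 3.* The factor (1) lies between $1$ and $(1-2^{-\eta(p)})^{-1}$. Applied to sampled data, the conjecture of [1] thus predicts $\breve\zeta_p(q,\theta)=\zeta_p(q)$ for all $\theta>0$. For $p\ge1$ in the range of Theorem 3, this prediction holds *if and only if* $\zeta_{p'}(q)=\zeta_p(q)$ for all $p'<p$. This is consistent with the simulations of [1], which use processes whose spectra do not depend on $p$. When $\theta^*(p)>0$, no bounded factor can restore the exponent at all depths.

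*Remark 4.* By concavity, $\theta^*(p)$ is nondecreasing in $p$. Ordinary wavelet leaders therefore need the most resolution, although the factor $\gamma^{-q/p}$ disappears at $p=\infty$.

### D. Log-cumulants

Log-cumulants involve negative orders, and a sampled leader may vanish by accident. We therefore impose a floor.

**Theorem 4.** *Let $0<p<p_0$. Assume that, for all $p'$ near $p$, the function $\zeta_{p'}$ is finite near $q=0$ and differentiable at $q=0$. Assume also that $\theta_1=\partial c_1/\partial(1/p)$ exists at $p$. Fix $A>\max(c_1(p),0)$ and $\theta>0$, and put*
$$
Z_j=\max\big(\breve\ell^{(p)}_{j,\lceil\theta j\rceil},\,2^{-Aj}\big).
$$

1. *If $\theta>\theta_1$, there is $q_0>0$ such that $\zeta[Z]=\zeta_p$ on $(-q_0,q_0)$ for almost every grid. Every log-cumulant that exists is then recovered exactly.*
2. *If $\theta<\theta_1$, there is $\varepsilon>0$ such that, for almost every grid, $\zeta[Z](q)\ge(c_1(p)+\varepsilon)q$ for all small $q>0$.*

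The proof is in Appendix E.

### E. Optimality among all algorithms

For pointwise exponents, the threshold is imposed by the data, for each individual signal.

**Theorem 5.** *Let $\mu$ be the Dirac mass at $x$. Assume $0<p<p_0$, $h_p(x)<N$ and $0<\theta<\theta^*(p)$. There is a function $Y$, independent of the grid, with two properties.*

1. *Its $p$-exponent at $x$ is strictly larger than that of $X$.*
2. *For almost every grid and all large $j$, the samples of $X$ and $Y$ in $I_{j-j_0}(x)$ at resolution $j+\lceil\theta j\rceil$ are identical.*

The proof is in Appendix F. In this pointwise setting, $\theta^*(p)$ is the derivative that defines the lacunarity exponent of [9], taken at $p$ instead of $p_0$. Theorems 3 and 5 show that this derivative is a critical sampling rate.

### F. Truncation of exact coefficients

Suppose now that the exact coefficients $e_{j,k}$ are known up to the finest scale, as after an ideal prefilter. Truncation is then the only effect. For $s\ge0$, define
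$$
\ell^{(p,s)}_j=\Big(\sum_{l\ge0}2^{-lsp}\sigma_l^p\Big)^{1/p},\qquad F(s)=\frac1q\,\zeta[\ell^{(p,s)}](q).
$$

**Proposition 2.** *Let $1<p<p_0$ and $q>0$. Assume (5) and $H(p)<\infty$. For almost every grid, $F$ is finite and concave, and $\theta^\circ=F'(0^+)$ satisfies $\theta^\circ\ge\theta^*(p)$. The leaders (3) restricted to $l<\lceil\theta j\rceil$ have exponent $\zeta_p(q)$ if $\theta>\theta^\circ$, and a larger exponent if $0<\theta<\theta^\circ$.*

The proof is in Appendix G. Prefiltering thus never lowers the critical resolution. At a point, $\theta^\circ$ and $\theta^\circ-\theta^*$ are versions of the oscillation and cancellation exponents of [10].

## IV. Example: a lacunary comb

### A. Construction

Let $a>0$ and let $\delta\ge1$ be an integer. Define
$$
X=\sum_{n\ge1}2^{-an}\,\mathbf 1_{A_n},\qquad A_n=2^{-n}\mathbb Z+\big[0,2^{-(1+\delta)n}\big).
$$
This function is bounded. It satisfies (5) for $1\le p<\infty$, because a shift by $h$ changes $\mathbf 1_{A_n}$ by $O(\min(1,2^n|h|)^{1/p})$ in $L^p_{\rm loc}$.

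### B. $p$-leader analysis

**Proposition 3.** *Let $\mu$ be Lebesgue measure on $[0,1]$ and let $0<p<\infty$. For all $q<(a+(1+\delta)/p)^{-1}$,*
$$
\zeta_p(q)=q\,(a+\delta/p).
$$

The proof is in Appendix H. For positive $q$ in this range, $\theta^*=\theta_1=\delta$. Only the coarsest fraction $1/(1+\delta)$ of the available octaves gives the correct $c_1(p)$, however large $J$ is. This fraction can be arbitrarily small, even though the minimum regularity hypothesis holds.

## V. Conclusions

Finite-resolution leaders measure trimmed oscillations. This holds without a model, and it makes resolution the variable conjugate to $1/p$. The resolution that a signal requires is determined by how its exponents vary with $p$.

The results concern exponents, so they do not determine the bounded prefactors that matter at moderate sample sizes. Negative orders are covered only near $q=0$. Images, noisy samples, and $\ell^r$ sums of sampled coefficients with $r<1$ are not treated.

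## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the Remez inequality [18]: if $P\in\mathcal P$, $I$ is an interval and $E\subset I$ has positive measure, then
$$
\sup_I|P|\le(4|I|/|E|)^{N-1}\sup_E|P| .
$$

### A. Preliminary lemmas

The first lemma follows from the one-dimensional case of [13, Theorem 1]. We include its short proof.

**Lemma 1.** *Let $J\ge0$, let $E$ be a bounded Borel set, and let $n_E$ be the number of points $y_{J,k}$ in $E$. Then*
$$
\mathbb E\,n_E\le2^{J+1}|E|,\qquad \mathbb P\big(n_E<2^{J-1}|E|\big)\le\frac{32}{2^J|E|}.
$$

*Proof.* Fix $\nu$ and put $D=2^J\nu$. The count $n_E$ is a $1$-periodic function of $2^Jb$, which is uniform modulo $1$. Its Fourier coefficients are $D\,\widehat{\mathbf 1_E}(nD)$. So its mean is $D|E|$ and its variance is $D^2\sum_{n\ne0}|\widehat{\mathbf 1_E}(nD)|^2$. Integrating over $\nu$ gives
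$$
\mathbb E\,(n_E-D|E|)^2\le2^{J+2}\int|\widehat{\mathbf 1_E}(\xi)|^2\sum_{\substack{n\ge1\\ n\le2^{-J}|\xi|\le2n}}\frac1n\ d\xi\le2^{J+3}|E|,
$$
since the inner sum is at most $2$. Chebyshev's inequality concludes. ∎

**Lemma 2.** *Let $I=I_j(x)$, $J\ge0$, $K=2^J|I|$ and $1\le r\le\infty$. Outside a set of grids of probability at most $C/(uK)$,*
$$
\inf_{P\in\mathcal P}\Big(\frac1K\sum_{y_{J,k}\in I}|X(y_{J,k})-P(y_{J,k})|^r\Big)^{1/r}\ge c\,u^{1/r}\,\Omega_j(x,u).
$$
*The constants depend only on $N$.*

*Proof.* We may assume that $K\ge16N$ and $\Omega_j(x,u)=1$. After a polynomial is subtracted from $X$, the set $G=I\cap\{|X|\le2\}$ has measure at least $|I|/2$.

By the Remez inequality, there is $R>3$, depending only on $N$, such that $\sup_I|P|>R$ implies $|I\cap\{|P|\le3\}|\le|I|/32$. Take a $1/4$-net, in the uniform norm on $I$, of the ball $\{P\in\mathcal P:\sup_I|P|\le R\}$. Its cardinality can be bounded in terms of $N$. For each $Q$ in the net, the set $E_Q=I\cap\{|X-Q|>1/2\}$ has measure greater than $u|I|$.

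By Lemma 1, outside an event of probability $C/(uK)$, we have $n_G\ge K/4$ and $n_{E_Q}\ge uK/2$ for all $Q$. Consider any $P\in\mathcal P$.

If $\sup_I|P|\le R$, comparison with the nearest $Q$ gives $|X-P|\ge1/4$ at $uK/2$ sampling points or more.

Otherwise, $I\cap\{|P|\le3\}$ consists of at most $N$ intervals and contains at most $K/16+N\le K/8$ sampling points. Hence $|X-P|\ge1$ at $K/8\ge uK/4$ points of $G$ or more.

In both cases the discrete mean is at least $\frac14(u/4)^{1/r}$. ∎

The next lemma says that a function far from polynomials can be close to a wavelet approximation space only for a few shifts of that space. Fix $l_0$ with $L2^{-l_0}\le1/32$. Let $\Pi^\tau$ be the orthogonal projection on the span of the functions $\phi(2^{l_0}(\cdot-\tau)-k)$, extended to $L^1_{\rm loc}$. For $f\in L^r_{\rm loc}$ with $1\le r\le\infty$, put
$$
\rho(\tau)=\|f-\Pi^\tau f\|_{L^r[-1/2,1/2]},\qquad w=\inf_{P\in\mathcal P}\|f-P\|_{L^r[-1/4,1/4]}.
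$$

**Lemma 3.** *There are $C>0$ and $\beta\in(0,1]$, depending only on the wavelet, with the following property. If $\tau$ is uniform modulo $1$ on a coset of $2^{-m}\mathbb Z$, then for all $T>0$*
$$
\mathbb P\big(\rho(\tau)<w/T\big)\le C\,T^{-\beta}+C\,2^{-\beta m}.
$$
*If $\tau$ is uniform on $[0,1)$, the last term can be omitted.*

*Proof.* Write $W_lv(y)=2^l\int v(z)\psi(2^l(z-y))\,dz$.

*Step 1: a large coefficient at every fine scale.* Let $V$ be the finite-dimensional space of restrictions to $[-1/2,1/2]$ of combinations of the $\phi(2^{l_0}\cdot-k)$. Let $V_a$ be the subspace of elements that agree almost everywhere on $(-a,a)$ with a member of $\mathcal P$. These subspaces decrease as $a$ grows. We can therefore fix $5/16\le a_1<a_2\le3/8$ with $V_{a_1}=V_{a_2}$. On the quotient $V/V_{a_1}$, use the norm
$$
\|v\|_*=\inf_{P\in\mathcal P}\|v-P\|_{L^\infty(-a_1,a_1)}.
$$

A function lies in $V_{a_1}$ exactly when its $N$th distributional derivative vanishes on $(-a_1,a_1)$. So there are finitely many $\chi_i\in C_c^\infty(-a_1,a_1)$ such that $v\mapsto(\int v\chi_i^{(N)})_i$ is injective on the quotient. By Taylor's formula, as $l\to\infty$,
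$$
2^{lN}\int\chi_i\,W_lv\ \longrightarrow\ \frac{(-1)^N}{N!}\int t^N\psi(t)\,dt\ \int v\,\chi_i^{(N)}.
$$
The moment of $\psi$ here is nonzero. When $L2^{-l}<a_2-a_1$, the functionals on the left vanish on $V_{a_2}=V_{a_1}$. They thus define linear maps on the quotient that converge to an injective map. Hence there is $l_1\ge l_0$, with $L2^{-l_1}<a_2-a_1$, such that
$$
\sup_{|y|\le a_1}|W_lv(y)|\ge c\,2^{-lN}\|v\|_*\qquad(v\in V,\ l\ge l_1).
$$

*Step 2: the coefficient stays large on an interval.* By the refinement equation, $v$ is a combination of the $\phi(2^l\cdot-k)$. So $W_lv$ is a combination of the $\Gamma(2^l\cdot-k)$, where $\Gamma(t)=\int\phi(z+t)\psi(z)\,dz$ is continuous and compactly supported.

After rescaling, the restriction of $W_lv$ to a closed dyadic interval of generation $l$ lies in a fixed finite-dimensional subspace of $C[0,1]$. The unit ball of that subspace is equicontinuous. Therefore there is an integer $n_0\ge1$, depending only on the wavelet, and for each $v$ and $l\ge l_1$ an interval $Y_l\subset[-a_2,a_2]$ of length $2^{1-n_0-l}$, such that
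$$
|W_lv|\ge c\,2^{-lN}\|v\|_*\quad\text{on }Y_l. \tag{11}
$$

*Step 3: holes in the set of bad shifts.* We may assume $w=1$. For an integer $n\ge0$ and a small constant $c_0\le1/2$, let
$$
B=\{\tau:\rho(\tau)<c_0\,2^{-(N+1)n}\}.
$$
Suppose $B$ is not empty. Since $\rho$ has period $2^{-l_0}$, we can choose $\tau_0\in B\cap[0,1/32)$. The function $v=(\Pi^{\tau_0}f)(\cdot+\tau_0)$ satisfies $\|v\|_*\ge w-\rho(\tau_0)\ge1/2$.

Let $l_1\le l\le n$, $y\in Y_l$ and $\tau\in\tau_0+y+2^{-l}\mathbb Z$. The function $g=2^l\psi(2^l(\cdot-\tau_0-y))$ is supported in $[-1/2,1/2]$. It is a wavelet of generation $l\ge l_0$ in the basis shifted by $\tau$, so it is orthogonal to $\Pi^\tau f$. By (11),
$$
c\,2^{-lN}\le\big|\langle\Pi^{\tau_0}f-\Pi^\tau f,\,g\rangle\big|\le C\,2^l\big(\rho(\tau_0)+\rho(\tau)\big).
$$
If $c_0$ is small enough, this forces $\tau\notin B$.

*Step 4: counting.* For $l_1\le l\le n$, Step 3 shows that every dyadic interval of generation $l$ contains one of generation $l+n_0$ that avoids $B$. Apply this at $l=l_1,l_1+n_0,\dots$ The proportion of intervals of generation $n$ that meet $B$ is then at most
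$$
(1-2^{-n_0})^{\lfloor(n-l_1)/n_0\rfloor}\le C\,2^{-\alpha n}
$$
for some $\alpha>0$. When $n\le m$, this also bounds $\mathbb P(\tau\in B)$.

For $c_0T\ge1$, take $n=\min(m,\lfloor\log_2(c_0T)/(N+1)\rfloor)$ and $\beta=\min(1,\alpha/(N+1))$, with $m=\infty$ in the continuous case. Smaller $T$ are covered by enlarging $C$. ∎

**Lemma 4.** *For $0<p<\infty$,*
$$
u^{1/p}\,\Omega_j(x,u)\le\omega^{(p)}_j(x),\qquad
\omega^{(p)}_j(x)^p\le C\sum_{i\ge2}2^{-i}\,\Omega_j(x,2^{-i})^p .
$$

*Proof.* The first bound is Markov's inequality. For the second, let $t_i=\Omega_j(x,2^{-i})+\varepsilon$, which is nondecreasing in $i$. Choose $P_i\in\mathcal P$ with $|X-P_i|\le t_i$ outside a fraction $2^{-i}$ of the window.

For $i\ge2$, we have $|P_i-P_2|\le2t_i$ on half of the window. By the Remez inequality, $|P_i-P_2|\le Ct_i$ on all of it. So the decreasing rearrangement of $|X-P_2|$, for normalized measure, is at most $Ct_i$ on $[2^{-i},1]$. Integrate its $p$th power and let $\varepsilon\to0$. ∎

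**Lemma 5.** *Let $Z(x)\ge0$ depend on the grid, and let $U(x)\ge0$ be deterministic and $\mu$-integrable. If $\mathbb P(Z(x)<U(x))\le\pi$ for all $x$, then*
$$
\mathbb P\Big(\int Z\,d\mu<\tfrac12\int U\,d\mu\Big)\le2\pi .
$$

*Proof.* On this event, $\int U\mathbf 1_{Z<U}\,d\mu>\frac12\int U\,d\mu$. Apply Markov's inequality. ∎

We also use the following *first-moment bound*. If $S_j\ge0$ and $\mathbb ES_j\le b_j$, then almost surely $S_j\le j^2b_j$ for large $j$, by Markov's inequality and the Borel–Cantelli lemma.

### B. Proof of Theorem 1

Assume first that $r\ge1$. Use the coordinate $z=2^j\nu(y-x)$ and put $\tau=2^j(b-\nu x)$. The sampling points become $z_k=\tau+2^{-m}k$. The computed coefficients are $2^l\int f(z)\psi(2^l(z-\tau)-k)\,dz$, where
$$
f(z)=\sum_kX(y_{J,k})\,\phi(2^m(z-z_k)).
$$
In this coordinate, $(-1,1)\subset3\lambda\subset[-2,2]$. Let $\breve\sigma_l$ be the level sums in (3) for these coefficients, with index $r$.

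*Upper bounds.* Choose $j_0$ with $2^{j_0}\ge2+2L$. The leader depends only on the samples in $I=I_{j-j_0}(x)$. It is unchanged when any $P\in\mathcal P$ is subtracted from $X$. Hölder's inequality and the bounded overlap of the supports give, for each $l<m$,
$$
\breve\sigma_l\le C\Big(2^{-m}\sum_{y_{J,k}\in I}|X(y_{J,k})-P(y_{J,k})|^r\Big)^{1/r}. \tag{12}
$$
Bound the $\ell^r$ norm by the $\ell^p$ norm and sum over $l$. Since
$$
\mathbb E\sum_{y_{J,k}\in I}|X(y_{J,k})-P(y_{J,k})|^p\le2^{J+1}\int_I|X-P|^p,
$$
this gives (8).

For (7), take $t>\Omega_{j-j_0}(x,u)$ and a corresponding $P$. By Lemma 1, the set $I\cap\{|X-P|>t\}$ contains a sampling point with probability at most $Cu2^m$. If it contains none, (12) gives $\breve\ell^{(\infty)}_{j,m}\le Ct$. Let $t$ decrease to $\Omega_{j-j_0}(x,u)$.

*Lower bound.* We may assume $m>l_0$, since (6) is otherwise trivial for large $C$. The function $f-\Pi^\tau f$ is the sum of the wavelet terms of generations $l_0\le l<m$. Those that meet $[-1/2,1/2]$ are indexed by subintervals of $3\lambda$. Hence
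$$
\rho(\tau)\le C\sum_{l_0\le l<m}\breve\sigma_l\le Cm\,\breve\ell^{(r)}_{j,m}(x). \tag{13}
$$

For $P\in\mathcal P$, let $\tilde P(z)=\int P(z+2^{-m}t)\phi(t)\,dt$, which is again in $\mathcal P$. Orthonormality gives
$$
X(y_{J,k})-\tilde P(z_k)=2^m\int(f-P)(z)\,\phi(2^m(z-z_k))\,dz .
$$
If $y_{J,k}\in I_{j+4}(x)$, then $|z_k|\le1/8$ and the integrand is supported in $[-1/4,1/4]$. So the discrete mean in Lemma 2, for the window $I_{j+4}(x)$ and $K=2^{m-3}$, is at most $Cw$. It follows that
$$
w\ge c\,u^{1/r}\,\Omega_{j+4}(x,u) \tag{14}
$$
except with probability $C/(u2^m)$.

Now condition on $\nu$ and on $\tau$ modulo $2^{-m}$. This fixes $f$, and leaves $\tau$ uniform modulo $1$ on a coset of $2^{-m}\mathbb Z$. Lemma 3, applied with a constant multiple of $T$, combines with (13) and (14) to give (6).

*The case $r<1$.* To get (8), bound the $p$th power of the maximum in (4) by a sum, and use (8) for $r=\infty$. To get (6), take
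$$
m'=\min\big(m,\lfloor\log_2(T^{r/2}/u)\rfloor\big).
$$
Then $2^{-m'/r}\ge u^{1/r}T^{-1/2}$ and $u2^{m'}\ge\min(u2^m,T^{r/2}/2)$. Apply (6) for $r=\infty$, with $m'$ and $T^{1/2}$. This proves (6) with $\beta$ replaced by $\beta r/2$. ∎

### C. Proof of Proposition 1

Use the coordinate of Appendix B, now with $f(z)=X(x+2^{-j}z/\nu)$ and $r=p$. As in (12), $\sigma_l\le C\omega^{(p)}_{j-j_0}$. Since $\int\psi=0$, hypothesis (5) also gives
$$
\sigma_l\le C\,2^{\,j-ls_0} \tag{15}
$$
uniformly on the support of $\mu$. Finally, $\sigma_l\le\ell_j^{(p)}$ and $\rho(\tau)\le C\sum_l\sigma_l$. Taking geometric means with (15) and summing over $l$, we obtain for $0<\varepsilon<1$
$$
\ell^{(p)}_j\le C_\varepsilon2^{\varepsilon j}\big(\omega^{(p)}_{j-j_0}\big)^{1-\varepsilon},\qquad
\rho(\tau)\le C_\varepsilon2^{\varepsilon j}\big(\ell^{(p)}_j\big)^{1-\varepsilon}. \tag{16}
$$

Here $w\ge c\,\omega^{(p)}_{j+3}$. Lemma 3, applied at fixed $\nu$, therefore gives $\mathbb P(\rho<\omega^{(p)}_{j+3}/T)\le CT^{-\beta}$. Also $\rho\le C\omega^{(p)}_{j-j_0}$, because $\Pi^\tau$ is locally bounded on $L^p$ and reproduces $\mathcal P$.

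These two bounds imply $\zeta[\rho](q')=\zeta_p(q')$ almost surely, for each $q'>-\beta$. For $q'>0$, use Lemma 5 with $T=2^{\sqrt j}$ and the Borel–Cantelli lemma. For $q'<0$, integrate the tail to get $\mathbb E\rho^{q'}\le C(\omega^{(p)}_{j+3})^{q'}$, and use the first-moment bound.

By (16), $\zeta[\ell^{(p)}](q)$ then lies between $\zeta_p(q(1-\varepsilon))$ and $\zeta_p(q/(1-\varepsilon))$, up to $O(\varepsilon)$. The function $\zeta_p$ is concave, hence continuous at $q$. Let $\varepsilon\to0$ along a sequence. ∎

### D. Proof of Theorems 2 and 3

*Step 1: a dominant trimming level.* For $p<p_0$, we have $\omega^{(p)}_j\le C2^{j/p}$ on the support of $\mu$, so $H(p)\ge-1/p$. Suppose $H(p)<\infty$ and choose $p_1\in(p,p_0)$. Lemma 4 gives
$$
2^{-i/p}\,\Omega_j(x,2^{-i})\le2^{-i(1/p-1/p_1)}\,\omega^{(p_1)}_j(x). \tag{17}
$$
For $M$ large, the terms $i>Mj$ in the second bound of Lemma 4 are therefore negligible:
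$$
\int(\omega^{(p)}_j)^q\,d\mu\le Cj^C\max_{2\le i\le Mj}\int\big(2^{-i/p}\Omega_j(\cdot,2^{-i})\big)^q\,d\mu+C\,2^{-jq(H(p)+1)}.
$$
Take a sequence of scales realizing the lower limit $H(p)$, and pass to a subsequence. We find $j_n\to\infty$ and $i_n\ge2$, with $i_n/j_n\to\delta_p\in[0,M]$, such that
$$
\int\Omega_{j_n}(\cdot,2^{-i_n})^q\,d\mu\ge2^{-j_nq\,(H(p)-\delta_p/p+o(1))}. \tag{18}
$$
The first bound of Lemma 4 then gives, for every $p'$,
$$
H(p')\le H(p)+\delta_p\,(1/p'-1/p). \tag{19}
$$
So $H$ is finite at every index below $p_0$, and the construction applies at each such index. By (19), $H$ is concave in $1/p$, and $\delta_p$ is the slope of a supporting line. Monotonicity follows from Hölder's inequality.

*Step 2: two inequalities.* We claim that, for almost every grid and all $p\in[q,r]$ with $p<p_0$,
$$
\breve H(r,\theta)\ge H(p)-\theta\,(1/p-1/r)\qquad\text{for all }\theta>0, \tag{20}
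$$
$$
\breve H(r,\theta)\le H(p)-\delta_p\,(1/p-1/r)\qquad\text{for all }\theta>\delta_p. \tag{21}
$$

Fix $p$. Since $q\le p$, Jensen's inequality and (8) bound the expected structure function. Apply the first-moment bound to the sum over $m\le j^2$ of the normalized structure functions. Almost surely, for large $j$ and all $m\le j^2$,
$$
\int(\breve\ell^{(r)}_{j,m})^q\,d\mu\le j^C\,2^{mq(1/p-1/r)}\int(\omega^{(p)}_{j-j_0})^q\,d\mu .
$$
This proves (20) for a countable dense set of $p$. Continuity of $H$ extends it to all $p$.

Next apply (6) with $u=2^{-i}$ and $T=2^{\sqrt j}$, for all pairs with $i\ge2$ and $i+\sqrt j\le m\le j^2$. By Lemma 5, the inequalities
$$
\int(\breve\ell^{(r)}_{j,m})^q\,d\mu\ge\tfrac12\big(j^{-2}2^{-\sqrt j}2^{-i/r}\big)^q\int\Omega_{j+4}(\cdot,2^{-i})^q\,d\mu
$$
all hold, except with probability $Cj^42^{-\beta\sqrt j}$. So almost surely they all hold for large $j$. If $\theta>\delta_p$, the choice $j=j_n-4$, $i=i_n$, $m=\lceil\theta j\rceil$ is admissible for large $n$. Then (18) gives (21).

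*Step 3: Theorem 2.* By (20), the infimum in (9) is at least $H(p)$. Letting $\theta\downarrow\delta_p$ in (21) gives equality. If $H$ is differentiable at $p$, then $\delta_p=\theta^*(p)$, and the same two bounds give (10).

*Step 4: Theorem 3.* Take $r=p$ and apply (20) and (21) at indices $p'\in[q,p)$. Letting $p'\uparrow p$ in (20) gives $\breve H(p,\theta)\ge H(p)$.

If $\theta<\theta^*(p)$, then $H(p')-\theta(1/p'-1/p)>H(p)$ for $p'$ close to $p$. So the inequality is strict.

If $\theta>\theta^*(p)$, concavity gives $\delta_{p'}\le\theta^*(p)<\theta$. Then (21) gives $\breve H(p,\theta)\le H(p')$, which tends to $H(p)$.

For $p=\infty$, the argument only needs continuity of $H$ at $1/p=0$. Let $X$ be Hölder of order $s\le1$ near the support of $\mu$. A polynomial nearly attaining $\Omega_j(x,u)$ is bounded on $I_j(x)$ by the Remez inequality, so its derivative there is $O(2^j)$. Each discarded point lies within $2u|I_j(x)|$ of a retained point. Hence
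$$
\omega^{(\infty)}_j\le\Omega_j(\cdot,u)+Cu^s\le u^{-1/p'}\omega^{(p')}_j+Cu^s .
$$
With $u=2^{-Mj}$, this gives $H(\infty)\ge\min(H(p')-M/p',\,Ms)$. Let $p'\to\infty$ and then $M\to\infty$. The opposite bound $H(\infty)\le H(p')$ is immediate. ∎

### E. Proof of Theorem 4

Write $\omega_j=\omega_j^{(p)}$, and note that $\theta_1\ge0$.

*Part 2.* Choose $p'<p$ close to $p$ with $c_1(p')-\theta(1/p'-1/p)>c_1(p)$. For fixed $q\in(0,p')$, (8) and the first-moment bound give, almost surely,
$$
\zeta[Z](q)\ge\min\big(\zeta_{p'}(q)-q\theta(1/p'-1/p),\ Aq\big).
$$
For small $q$, the right side is at least $(c_1(p)+\varepsilon)q$. The bound extends to all smaller positive orders, because $\zeta[Z](q)/q$ is nonincreasing.

*Part 1.* Choose $\theta'\in(\theta_1,\theta)$. Choose $p_1\in(p,p_0)$ close to $p$, so that $c_1(p)-c_1(p_1)<\theta'\Delta$, where $\Delta=1/p-1/p_1$.

Apply Markov's inequality at small positive and negative orders. By differentiability at $q=0$, the quantity $-j^{-1}\log_2\omega_j^{(p')}$ lies within any given distance of $c_1(p')$, outside a set of exponentially small $\mu$-measure. This holds for $p'=p$ and $p'=p_1$. Hence there are $\varepsilon,\kappa>0$ such that the sets
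$$
G_j=\big\{\omega_j\ge2^{-Aj},\ \ \omega^{(p_1)}_j\le2^{(\theta'\Delta-\varepsilon)j}\,\omega_j\big\}\cap\operatorname{supp}\mu
$$
satisfy $\mu(G_j^c)\le2^{-\kappa j}$ for large $j$. We may take $\kappa\le\beta(\theta-\theta')$.

On $G_j$, (17) shows that the terms $i>\theta'j$ in Lemma 4 contribute at most $C2^{-\varepsilon pj}\omega_j^p$. For large $j$, some $i=i(x)\le\theta'j$ therefore satisfies $2^{-i/p}\Omega_j(x,2^{-i})\ge cj^{-1/p}\omega_j(x)$. By (6), for $x\in G_{j+4}$ and $T\ge1$,
$$
\mathbb P\big(Z_j(x)<j^{-C}\omega_{j+4}(x)/T\big)\le CT^{-\beta}+C2^{-\kappa j}. \tag{22}
$$

Choose $q_0<\min(p,\beta,\kappa/(2A))$ such that $|\zeta_p|<\kappa/8$ on $(-2q_0,2q_0)$. For $|q|<q_0$, the Cauchy–Schwarz inequality gives $\int_{G_j^c}\omega_j^q\,d\mu\le2^{-\kappa j/4}$ for large $j$. Restricting the integral of $\omega_j^q$ to $G_j$ thus leaves the exponent $\zeta_p(q)$ unchanged.

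Let $0<q<q_0$. By (8), $\mathbb EZ_j^q\le j^C\omega_{j-j_0}^q+2^{-Aqj}$. Since $\zeta_p(q)\le c_1(p)q<Aq$, the first-moment bound gives $\zeta[Z](q)\ge\zeta_p(q)$. The reverse inequality follows from (22) with $T=2^{\sqrt j}$, Lemma 5 and the Borel–Cantelli lemma.

Let $-q_0<q<0$. Integrating (22), and using $Z_j^q\le2^{A|q|j}$, gives
$$
\mathbb E\int Z_j^q\,d\mu\le j^C\int\omega_{j+4}^q\,d\mu+C\,2^{-\kappa j/2}.
$$
So $\zeta[Z](q)\ge\zeta_p(q)$ almost surely. On $G_{j-j_0}$ the floor is at most $\omega_{j-j_0}$, so (8) gives
$$
\mathbb P\big(Z_j>2^{\sqrt j}\omega_{j-j_0}\big)\le j^C2^{-p\sqrt j}.
$$
Lemma 5 with $U=\mathbf 1_{G_{j-j_0}}(2^{\sqrt j}\omega_{j-j_0})^q$ gives the reverse inequality.

Equality thus holds almost surely at all rational $q\in(-q_0,q_0)$. It extends to all $q$ in this interval, because $\zeta[Z](q)/q$ is monotone on each side of $0$ and $\zeta_p$ is continuous. ∎

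### F. Pointwise exponents and proof of Theorem 5

We first recall Campanato's telescoping argument [19], which works for all $p>0$. Suppose $\omega^{(p)}_j(x)=O(2^{-\alpha j})$ with $\alpha$ not an integer, and choose $P_j\in\mathcal P$ achieving this order. By equivalence of quasi-norms on $\mathcal P$, the coefficient of $(y-x)^k$ in $P_{j+1}-P_j$ is $O(2^{j(k-\alpha)})$.

The coefficients with $k<\alpha$ therefore converge, and their limits define a polynomial $P$. Summing the differences gives $\sup_{I_j(x)}|P_j-P|=O(2^{-\alpha j})$. Hence
$$
\int_{I_j(x)}|X-P|^p\le C\,2^{-j(1+\alpha p)}. \tag{23}
$$
This shows $h_p(x)\ge H(p)$. Conversely, dropping the terms of degree at least $N$ from an approximating polynomial gives $H(p)\ge\min(h_p(x),N)$. So $H(p)=h_p(x)$ when $h_p(x)<N$.

Now let $\theta<\theta^*(p)$. Choose $\theta'>\theta$, $p'<p$ and a non-integer $\alpha<H(p')$ such that
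$$
\alpha':=\alpha-\theta'(1/p'-1/p)>H(p).
$$
Let $P$ satisfy (23) for the index $p'$. In the shell $S_j=I_j(x)\setminus I_{j+1}(x)$, let $E_j$ be the set where $|X-P|>2^{-j(\alpha-\theta'/p')}$. Markov's inequality gives $|E_j|\le C2^{-j(1+\theta')}$.

Define $Y=P$ on $\bigcup_{j\ge0}E_j$ and $Y=X$ elsewhere. Then
$$
\int_{S_j}|Y-P|^p\le2^{-j(\alpha-\theta'/p')(p-p')}\int_{S_j}|X-P|^{p'}\le C\,2^{-j(1+\alpha'p)}.
$$
Since $\alpha'>-1/p$, these bounds can be summed over the shells. So the $p$-exponent of $Y$ at $x$ is at least $\alpha'>h_p(x)$.

By Lemma 1, the set $\bigcup_{i\ge j-j_0}E_i$ contains a sampling point of resolution $j+\lceil\theta j\rceil$ with probability at most $C2^{-j(\theta'-\theta)}$. The Borel–Cantelli lemma concludes. ∎

### G. Proof of Proposition 2

By Proposition 1, $F(0)=H(p)$ for almost every grid. By (15), the levels $l>Mj$ are negligible for large $M$. Argue as in Step 1 of Appendix D. For each $s\ge0$ with $F(s)<\infty$, there are $j_n\to\infty$ and $l_n$, with $l_n/j_n\to d_s<\infty$, such that at scale $j_n$
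$$
\int(2^{-l_ns}\sigma_{l_n})^q\,d\mu\ge2^{-j_nq(F(s)+o(1))}.
$$
Hence $F(s')\le F(s)+d_s(s'-s)$ for all $s'\ge0$. The nondecreasing function $F$ is therefore finite, concave and continuous at $0$. Moreover $d_s\le\theta^\circ$ for $s>0$.

If $\theta>\theta^\circ$, the level $l_n$ survives the truncation for large $n$. The truncated leaders then have exponent at most $qF(s)$ for every $s>0$, hence at most $qF(0)$.

For any $\theta$, they are bounded by $2^{s\lceil\theta j\rceil}\ell^{(p,s)}_j$. Their exponent is thus at least $q(F(s)-\theta s)$. This equals $qF(0)$ at $s=0$, and exceeds it for small $s>0$ when $\theta<\theta^\circ$.

Finally, let $1\le p'<p$ and $s=1/p'-1/p$. The inequality between $\ell^p$ and $\ell^{p'}$ norms gives $\ell^{(p,s)}_j\le\ell^{(p')}_j$. By Proposition 1, $F(s)\ge H(p')$ almost surely. Letting $p'\uparrow p$ along a sequence gives $\theta^\circ\ge\theta^*(p)$. ∎

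### H. Proof of Proposition 3

Put $R_j(x)=2^{j(a+\delta/p)}\omega^{(p)}_j(x)$ for $j\ge1$.

*Lower bound.* The window $I_j(x)$ contains a dyadic interval of generation $j$. Let $I'$ be its right half. Since $\delta$ is an integer, the terms $n\le j$ of $X$ are constant in the interior of $I'$. For $n>j$, the set $A_n$ occupies a fraction $2^{-\delta n}$ of $I'$.

So $X$ equals a constant on at least half of $I'$. It exceeds this constant by at least $2^{-a(j+1)}$ on a fraction $2^{-\delta(j+1)}$ of $I'$. The Remez inequality gives $\Omega_j(x,2^{-\delta(j+1)}/8)\ge c2^{-aj}$. By Lemma 4, $R_j\ge c$ everywhere.

*Upper bound.* Let $n_x\le j$ be the first $n$ for which $\mathbf 1_{A_n}$ is not constant on $I_j(x)$. Counting endpoints gives $\mu\{n_x\le n\}\le C2^{n-j}$. The fraction of $I_j(x)$ occupied by $A_n$ is at most $C2^{j-(1+\delta)n}$ for $n\le j$, and at most $C2^{-\delta n}$ for $n>j$. Summing over $n\ge n_x$, with $p$th powers when $p<1$, gives
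$$
R_j(x)\le C\,2^{(j-n_x)(a+(1+\delta)/p)}.
$$

Hence $\int R_j^q\,d\mu$ is bounded above and below for positive $q$ in the stated range. For $q<0$, it is bounded above because $R_j\ge c$, and below by Jensen's inequality. ∎

## References

[1] R. Leonarduzzi, H. Wendt, P. Abry, S. Jaffard and C. Melot, "Finite-resolution effects in $p$-leader multifractal analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1612.01430.

[2] S. Jaffard, "Wavelet techniques in multifractal analysis," *Proc. Sympos. Pure Math.*, vol. 72, part 2, 2004.

[3] A. P. Calderón and A. Zygmund, "Local properties of solutions of elliptic partial differential equations," *Studia Math.*, vol. 20, 1961.

[4] S. Jaffard et al., "$p$-exponent and $p$-leaders, Part I: Negative pointwise regularity," *Physica A*, vol. 448, 2016.

[5] R. Leonarduzzi et al., "$p$-exponent and $p$-leaders, Part II: Multifractal analysis. Relations to detrended fluctuation analysis," *Physica A*, vol. 448, 2016.

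[6] P. Abry and P. Flandrin, "On the initialization of the discrete wavelet transform algorithm," *IEEE Signal Process. Lett.*, vol. 1, 1994.

[7] M. Ossiander and E. C. Waymire, "Statistical estimation for multiplicative cascades," *Ann. Statist.*, vol. 28, 2000.

[8] C. Ludeña and P. Soulier, "Estimating the scaling function of multifractal measures and multifractal random walks using ratios," *Bernoulli*, vol. 20, 2014.

[9] P. Abry, S. Jaffard, R. Leonarduzzi, C. Melot and H. Wendt, "Multifractal analysis based on $p$-exponents and lacunarity exponents," arXiv:1505.06885, 2015.

[10] P. Abry, S. Jaffard, R. Leonarduzzi, C. Melot and H. Wendt, "New exponents for pointwise singularity classification," in *Recent Developments in Fractals and Related Fields*, Springer, 2017.

[11] C. Esser, T. Lambert and B. Vedel, "The $p$-spectrum of random wavelet series," arXiv:2510.00622, 2025.

[12] P. Abry et al., "Multifractal analysis based on the weak scaling exponent and applications to MEG recordings in neuroscience," arXiv:2503.16892, 2025.

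[13] M. Ullrich, "A Monte Carlo method for integration of multivariate smooth functions," *SIAM J. Numer. Anal.*, vol. 55, 2017; arXiv:1604.06008.

[14] D. Krieg and E. Novak, "A universal algorithm for multivariate integration," *Found. Comput. Math.*, vol. 17, 2017.

[15] J.-O. Strömberg, "Bounded mean oscillation with Orlicz norms and duality of Hardy spaces," *Indiana Univ. Math. J.*, vol. 28, 1979.

[16] F. Angeletti, M. Mézard, E. Bertin and P. Abry, "Linearization effect in multifractal analysis: Insights from the random energy model," *Physica D*, vol. 240, 2011.

[17] S. Mallat, *A Wavelet Tour of Signal Processing*. Academic Press, 1998.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] S. Campanato, "Proprietà di una famiglia di spazi funzionali," *Ann. Scuola Norm. Sup. Pisa*, vol. 18, 1964.
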